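# Matching Actuation Errors Without a Clock: Sharp Age and Processing Cost Bounds for Refresh Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—A destination tracks a finite ergodic Markov source by requesting raw or processed samples over an unreliable link and holding the last one received. We ask when a policy that counts time can be replaced by a coin whose bias depends only on the held value, without changing the cost of actuation error (CAE) for any cost matrix. We show that this is possible for every policy of finite average age of information (AoI) on refresh sources. These have transition matrix $\lambda I+(1-\lambda)\mathbf 1\pi$ and include all ergodic two-state chains. If $\lambda\ge-1/2$ and the AoI resets to values of at least one, the replacement at most doubles the average AoI. It multiplies the transmission cost by at most an explicit factor $\beta(K)$, where $K$ is the marginal price of reliability under processing relative to raw transmission. In the worst case neither factor can be lowered, even if the other quantity is unrestricted. We prove that $\beta(K)=2$ exactly when $K\le16/7$, and that $\beta(K)=\ln K-\ln\ln K-1+o(1)$. Conversely, if every transmission can fail, then every other finite ergodic source has a feasible CAE constraint that no such coin policy of finite AoI meets at any budget.

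**Index Terms**—Age of information, cost of actuation error, stationary randomized policy, resource augmentation, processing cost.

## I. Introduction

A controller that acts on remote measurements needs them to be both recent and correct. The age of information (AoI) measures the first requirement [2]. The cost of actuation error (CAE) measures the second by assigning a penalty to each pair of true and estimated states [3]. Pomaje, Jayanth, Bhat and Pappas [1] combine the two. Their destination idles, requests a raw sample, or pays more for a processed sample that is more likely to arrive. It minimizes the average AoI under bounds on the CAE and the transmission cost.

Their solution is a stationary randomized policy (SRP), which draws its action from one fixed distribution. Kadota, Sinha and Modiano [4] proved that SRPs are within a factor two of optimal under throughput constraints, and related guarantees cover transmission costs and power control [5], [6]. The argument in [4] replaces an arbitrary policy by an SRP with the same action frequencies, which preserves the constraints. In [1], this replacement is also taken to preserve the CAE for every cost matrix. However, the CAE depends on when samples are requested and on which value is being held. We show below that the replacement can fail.

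Randomized policies for Markov sources have been analyzed in detail. Closed-form CAE expressions are available for SRPs [7] and for sensors that see the current state [8]. In pull-based systems, query rates that depend on the last received value are studied in [9], [10], and optimized waiting times in [11]. These works evaluate or optimize a policy class for a given source. To our knowledge, they give no worst-case comparison between policies with and without a clock under a CAE constraint.

This leaves a natural question. *For which sources does every policy have a clock-free replacement with the same actuation errors, and what does that replacement cost?* In a fully observed decision process, memoryless rules reproduce the state-action frequencies of any policy, by the argument of Derman and Strauch [12]. Under partial observation they generally do not [13], and our destination does not see the source.

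### A. Contributions

We consider estimate-aware SRPs (ESRPs), whose action distribution depends only on the held value. We compare them with general policies by allowing a larger budget, in the spirit of resource augmentation [14].

- For refresh sources, every long-run joint law of state and estimate attained with finite AoI is attained by an ESRP. The construction adapts the averaging idea of [12].
- We determine the worst-case price. For $\lambda\ge-1/2$ and reset values of at least one, it is a factor $2$ in AoI and a factor $\beta(K)$ in cost. Doubling the budget always suffices if and only if $K\le16/7$. For large $K$, the required factor grows logarithmically.
- For the standard AoI problem without a CAE constraint, $\beta(K)$ is also the exact worst-case budget factor with which ordinary SRPs match the optimal AoI.
- If every transmission can fail, refresh sources are the only finite ergodic sources for which the replacement always exists.

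Section II gives the model and Section III the results. Section IV evaluates examples, and Section V concludes. The longer proofs are in the appendices.

## II. The System Model

We use the model of [1], with any finite number of source states.

### A. Source Model

The source $X(n)$ is an irreducible aperiodic Markov chain on a finite set $\mathcal X$ with at least two elements. It has transition matrix $P$ and stationary row vector $\pi$. The unit row vectors are denoted by $e_j$. We call the chain a *refresh source* if

$$P=\lambda I+(1-\lambda)\mathbf 1\pi,\qquad |\lambda|<1. \tag{1}$$

In that case $e_jP^t=\lambda^te_j+(1-\lambda^t)\pi$, with $0^0=1$. Every ergodic two-state chain has this form, with $\lambda=1-p_{0,1}-p_{1,0}$.

### B. Actions and Transmission Cost

In each slot the destination chooses NS (no sample), SR (raw sample) or SP (processed sample). These deliver $X(n)$ within the slot with probabilities $0$, $\mu$ and $\nu$, where $0<\mu<\nu\le1$. Given the action, the outcome is independent of the source and of the past. We subtract the idling cost from all costs and from the budget, so the actions cost $0$, $c_{\rm SR}>0$ and $c_{\rm SP}>0$.

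Define the *processing premium*

$$K=\max\left\{1,\ \frac{(c_{\rm SP}-c_{\rm SR})/(\nu-\mu)}{c_{\rm SR}/\mu}\right\}.$$

The cheapest randomized action with success probability $h\in[0,\nu]$ has expected cost

$$c(h)=\kappa\left[h+(K-1)(h-\mu)^+\right],\qquad \kappa=\min\{c_{\rm SR}/\mu,\ c_{\rm SP}/\nu\}. \tag{2}$$

This function is convex and increasing.

### C. Cost of Actuation Error and Age of Information

The estimate $\hat X(n)$ is the last value delivered up to and including slot $n$. A delivery occurs in slot $0$. The CAE in slot $n$ is $\delta_{X(n),\hat X(n)}$, where $\delta_{i,i}\le0\le\delta_{i,j}$ for $i\ne j$.

Let $\tau(n)\ge1$ be the time since the last delivery before slot $n$. As in [1], the AoI resets to a number that depends on the delivered value:

$$A(n)=w_{\hat X(n-1)}+\tau(n)-1 .$$

We assume $w_j\ge1$ throughout. The standard AoI has $w_j=1$ for all $j$. We write $\bar A$, $\bar\Delta$ and $\bar C$ for the upper limits of the time-averaged expected AoI, CAE and transmission cost.

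### D. Policies

A general policy may use past actions, outcomes and delivered values, as well as private randomness.

An *ESRP* draws its action from a distribution that depends only on $j=\hat X(n-1)$. We write $\psi_j$ for its success probability and require $\psi_j>0$, since otherwise the estimate eventually freezes and $\bar A=\infty$. An *SRP* is an ESRP whose distribution does not depend on $j$.

## III. Optimization Analysis

### A. Optimization Problem

The problem posed in [1] is

$$\mathrm{OPT}(c_0,d_0)=\inf\{\bar A:\ \bar C\le c_0,\ \bar\Delta\le d_0\}. \tag{3}$$

We write $\mathrm{OPT}_{\mathsf E}$ and $\mathrm{OPT}_{\mathsf R}$ for the same infimum over ESRPs and SRPs. An empty infimum equals $\infty$.

### B. Long-Run Joint Law of State and Estimate

Suppose $\bar A<\infty$. The time-averaged laws of $\hat X(n-1)$, $\tau(n)$ and the action in slot $n$ are then jointly tight. We call any subsequential limit a *profile* of the policy.

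In a profile, let $\hat\pi_j$ be the probability of holding $j$. If $\hat\pi_j>0$, let $m_j$ be the conditional law of $\tau$, with expectation $\mathbb E_j$. Let $h_j(t)\in[0,\nu]$ be the conditional success probability at $\tau=t$, set to zero where $m_j(t)=0$.

**Lemma 1.** *Every profile satisfies*

$$m_j(t+1)=m_j(t)\,(1-h_j(t)). \tag{4}$$

*Along the same subsequence, the time-averaged probability of $\{X(n)=i,\hat X(n)=j\}$ converges to $J_j(i)$, where*

$$J_j=\hat\pi_j\sum_{t\ge1}m_j(t)\,e_jP^{t-1},\qquad \sum_jJ_j=\pi. \tag{5}$$

*Moreover,*

$$\bar A\ge\sum_j\hat\pi_j(w_j-1+\mathbb E_j\tau),\qquad \bar C\ge\sum_j\hat\pi_j\mathbb E_jc(h_j(\tau)),\qquad \bar\Delta\ge\sum_{i,j}\delta_{i,j}J_j(i). \tag{6}$$

*The bounds on $\bar A$ and $\bar\Delta$ are equalities if the profile is unique and $\tau(n)$ has uniformly geometric tails.*

*Proof.* See Appendix A. ∎

For a refresh source, define

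$$\psi_j^\dagger=\frac{\mathbb E_j[h_j(\tau)(1-\lambda^\tau)]}{\mathbb E_j[1-\lambda^\tau]},\qquad L(\psi)=\frac{\psi}{1-\lambda+\lambda\psi}. \tag{7}$$

A held value $j$ of age $t$ is wrong with probability $(1-\lambda^t)(1-\pi_j)$. Thus $\psi_j^\dagger$ is the success probability averaged over the slots in which the held value is $j$ and is wrong.

**Lemma 2.** *For a refresh source, every profile has $\hat\pi_j>0$, $\psi_j^\dagger\in(0,\nu]$ and $\mathbb E_j\lambda^{\tau-1}=L(\psi^\dagger_j)$ for all $j$. With $\rho=\sum_j\hat\pi_jL(\psi_j^\dagger)$,*

$$\hat\pi_j=\frac{\rho\,\pi_j}{L(\psi_j^\dagger)},\qquad J_j=\rho\pi_je_j+(\hat\pi_j-\rho\pi_j)\,\pi. \tag{8}$$

*In particular, the numbers $\psi_j^\dagger$ determine $\hat\pi$, $\rho$ and $J$.*

*Proof.* See Appendix A. ∎

**Remark 1.** An SRP with success probability $\psi$ has $\hat\pi=\pi$ and $\rho=L(\psi)$, in agreement with [7]. The CAE formula in [1, Lemma 1] corresponds to $\hat\pi=\pi$ and $\rho=\psi$. It is correct for SRPs on an i.i.d. source, but not for general sources or policies.

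### C. Estimate-Aware Stationary Randomized Policies

Given a profile, its *twin* is the ESRP that, while holding $j$, uses the cheapest randomized action with success probability $\psi_j^\dagger$.

#### 1) The budget factor

For $0<r\le1$ and $x\ge0$, put

$$\Phi(r,x)=\int_0^1\frac{u\,du}{x+\min\{u,r\}}=r-x\ln\Big(1+\frac rx\Big)+\frac{1-r^2}{2(r+x)},$$

where the logarithmic term is zero at $x=0$. With $f(z)=z+(K-1)(z-1)^+$, define

$$\beta(K)=\sup_{0<r\le1,\ x\ge0}\ \frac{f(1/\Phi(r,x))}{r+Kx}. \tag{9}$$

Finally, let $\gamma=0$ for $\lambda\ge0$, and $\gamma=|\lambda|/(1-|\lambda|)$ for $\lambda<0$.

**Lemma 3.** *Let $\tau$ have a law $m$ with finite mean that satisfies (4) with $0\le h\le\nu$. For $|\lambda|<1$, define $\psi^\dagger$ by (7). Then:*

1. *$1/\psi^\dagger\le2\,\mathbb E\tau-1+\gamma$.*
2. *If $\lambda\le0$, then $c(\psi^\dagger)\le(1+|\lambda|)\,\mathbb Ec(h(\tau))$.*
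3. *If $\lambda\ge0$, then $c(\psi^\dagger)\le\beta(K)\,\mathbb Ec(h(\tau))$.*
4. *$\psi^\dagger\to1/\mathbb E\tau$ as $\lambda\uparrow1$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *We have $2\le\beta(K)\le2K$, and $\beta(K)=2$ if and only if $K\le16/7$. As $K\to\infty$,*

$$\beta(K)=\ln K-\ln\ln K-1+o(1).$$

*Proof.* See Appendix C. ∎

#### 2) Performance bound

**Theorem 5.** *Consider a refresh source, a policy with $\bar A<\infty$, and any of its profiles. The time-averaged joint law under the twin converges to the law $J$ of that profile. The twin's averages, marked by $\dagger$, satisfy*

$$\bar\Delta^\dagger\le\bar\Delta\ \text{ for every }\delta,\qquad \bar A^\dagger\le2\bar A-\sum_j\hat\pi_jw_j+\gamma,\qquad \bar C^\dagger\le\beta(K)\,\bar C .$$

*The first relation is an equality if the original policy's time-averaged joint law converges. For $\lambda\le0$, the cost factor improves to $1+|\lambda|$. In particular, if $\lambda\ge-1/2$, then*

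$$\mathrm{OPT}_{\mathsf E}(\beta(K)c_0,\,d_0)\le2\,\mathrm{OPT}(c_0,d_0). \tag{10}$$

*Proof.* Under the twin, $\tau(n)$ has uniformly geometric tails. In each of its profiles, the success probability while holding $j$ is the constant $\psi_j^\dagger$. Hence $m_j$ is geometric with mean $1/\psi_j^\dagger$, and (7) returns the same numbers $\psi^\dagger_j$. By Lemma 2, the twin has a unique profile, with the same $\hat\pi$ and $J$ as the given one. The CAE statements follow.

By Lemma 3(1) and (6),

$$\bar A^\dagger=\sum_j\hat\pi_j\Big(w_j-1+\frac1{\psi_j^\dagger}\Big)\le\sum_j\hat\pi_j\,(w_j-2+2\mathbb E_j\tau+\gamma)\le2\bar A-\sum_j\hat\pi_jw_j+\gamma .$$

Also $\bar C^\dagger=\sum_j\hat\pi_jc(\psi_j^\dagger)$. The cost bounds follow from Lemma 3(2), Lemma 3(3), (6) and $1+|\lambda|<2\le\beta(K)$.

If $\lambda\ge-1/2$, then $\gamma\le1\le w_j$, so $\bar A^\dagger\le2\bar A$. Applying this to every feasible policy of finite AoI gives (10). ∎

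**Remark 2.** The twin's factor two in AoI needs $\lambda\ge-1/2$. Take $\nu=1$ and $w_j=1$, and use SP in every second slot. Then $\bar A=3/2$. For $\lambda<0$, (7) gives $\bar A^\dagger=2+\gamma$, which exceeds $2\bar A$ exactly when $\lambda<-1/2$.

#### 3) Tightness

The lower bounds below hold against every ESRP that meets the CAE constraint, whether or not it is a twin.

**Theorem 6.** *Fix $K\ge1$. The following hold with two source states, $w_0=w_1=1$ and premium $K$.*

1. *For every $\alpha<2$ there is an instance with $\lambda=0$ such that*
$$\mathrm{OPT}_{\mathsf E}(\infty,d_0)>\alpha\,\mathrm{OPT}(c_0,d_0)\quad\text{and}\quad\mathrm{OPT}_{\mathsf R}(\infty,d_0)=\infty .$$
2. *For every $0<b<\beta(K)$ there is an instance with a symmetric source, $0<\lambda<1$ and $\delta_{i,j}=\mathbf 1\{i\ne j\}$ such that*
$$\mathrm{OPT}(c_0,d_0)<\infty=\mathrm{OPT}_{\mathsf E}(bc_0,d_0).$$

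*Proof.* See Appendix D. ∎

Thus the pairs of AoI and budget factors that are valid in (10) for all instances of premium $K$ form exactly the set $[2,\infty)\times[\beta(K),\infty)$. Theorem 6 also shows that the bound $\mathrm{OPT}_{\mathsf R}<2\,\mathrm{OPT}$ of [1, Theorem 4] does not hold in general. A valid guarantee needs both dependence on the held value and a larger budget.

The same constant governs the problem without a CAE constraint.

**Corollary 7.** *Let $w_j=1$ for all $j$. For every policy with $\bar A<\infty$, some SRP has average AoI at most $\bar A$ and cost at most $\beta(K)\bar C$. No smaller factor works for all links of premium $K$.*

*Proof.* Take a profile and put $m=\sum_j\hat\pi_jm_j$. This law satisfies (4) with $h(t)=\sum_j\hat\pi_jm_j(t)h_j(t)/m(t)$. By (6) and convexity, $\mathbb E\tau\le\bar A$ and $\mathbb Ec(h(\tau))\le\bar C$.

Letting the parameter $\lambda$ in Lemma 3 tend to one gives $1/\mathbb E\tau\le\nu$ and $c(1/\mathbb E\tau)\le\beta(K)\bar C$. An SRP with success probability $\psi$ has average AoI $1/\psi$, so $\psi=1/\mathbb E\tau$ works. Tightness follows from (16) in Appendix D. ∎

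**Remark 3.** The upper bounds extend to any finite set of transmission modes with positive costs. Let $K$ be the ratio of the largest to the smallest slope of the convex cost $c$. Then $c$ is a convex combination of functions (2) with this $K$ and with breakpoints in $(0,\nu]$. Lemma 3 applies to each of them, and $\psi^\dagger$ does not depend on the breakpoint.

### D. Sources That Require a Clock

**Theorem 8.** *Let $\nu<1$, and suppose the source is not a refresh source. Then there are $c_0,d_0>0$ and costs with $\delta_{i,i}=0\le\delta_{i,j}$ such that*

$$\mathrm{OPT}(c_0,d_0)<\infty=\mathrm{OPT}_{\mathsf E}(\infty,d_0).$$

*Proof.* See Appendix E. ∎

Together with Theorem 5, this gives a characterization for $\nu<1$. ESRPs attain every long-run joint law that is attainable with finite AoI if and only if the source satisfies (1). The assumption $\nu<1$ is needed in Theorem 8, because for $\nu=1$ always choosing SP eliminates all errors.

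## IV. Numerical Analysis

The values in this section are evaluations of closed-form expressions.

### A. The Reference Instance

The parameters in Table I of [1] give $\lambda=-0.1$, $\mu=0.59$, $\nu=0.78$ and $w_0=w_1=1$. By Theorem 5, every policy of finite AoI has a twin with no larger CAE and with AoI at most $2\bar A-8/9$. The twin spends at most 10% more above the idling cost.

### B. Impact of the Processing Premium

Let $\mu=1/2$, $\nu=1$, $c_{\rm SR}=1$ and $c_{\rm SP}=1+K$. After each delivery, try SR up to $M$ times and then use SP. Here $m(t)\propto2^{-t}$ on $\{1,\dots,M+1\}$, so

$$\bar C=1+\frac{K}{2^{M+1}-1},\qquad \lim_{\lambda\uparrow1}\bar C^\dagger=1+\frac{K(M+1)}{2^{M+2}-M-3}.$$

The second quantity is also the least cost at which an SRP matches this policy's standard AoI.

| $K$ | $M$ | $\bar C$ | $\lim\bar C^\dagger$ | Ratio |
|---|---|---|---|---|
| $10^2$ | 5 | 2.59 | 6.00 | 2.32 |
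| $10^3$ | 7 | 4.92 | 16.94 | 3.44 |
| $10^4$ | 10 | 5.89 | 27.94 | 4.75 |
| $10^6$ | 16 | 8.63 | 65.85 | 7.63 |

A clock reserves processing for the rare long outages, which last about $\log_2K$ slots. These are the slots in which the estimate is most likely to be wrong. A clock-free policy cannot identify them and must process more often to obtain the same effect.

## V. Conclusions

On refresh sources, one action distribution per held value reproduces the actuation errors of any policy with finite AoI. If every transmission can fail, no other finite ergodic source has this property. For $\lambda\ge-1/2$, the worst-case price is a factor two in AoI and a factor $\beta(K)$ in cost. The cost factor leaves the value two at $K=16/7$ and grows logarithmically for large $K$.

Two questions remain open here. The first is how these prices decrease when the destination has a few additional memory states. The second is how closely ESRPs can approximate the joint laws of sources that are close to refresh sources.

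## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The pair (held value, age) equals $(j,t+1)$ in slot $n+1$ exactly when it equals $(j,t)$ in slot $n$ and no delivery occurs. Shifting by one slot does not change a limiting time average, so (4) follows.

Condition on the destination's history through slot $n$, with $\hat X(n)=j$ and $\tau(n+1)=t$. Actions and outcomes since the last delivery reveal nothing further about the source. Hence $X(n)$ has law $e_jP^{t-1}$. Averaging and using tightness gives the formula for $J_j$. The sum of these vectors is the limiting law $\pi$ of the source.

In (6), the first bound is Fatou's lemma, the second follows from the definition of $c$, and the third follows from (5). If the profile is unique, the averaged laws converge along the full sequence. Geometric tails then give uniform integrability, and hence the stated equalities. ∎

*Lemma 2.* Fix $j$ with $\hat\pi_j>0$, and write $\ell_j=\mathbb E_j\lambda^{\tau-1}$. The weights $1-\lambda^t$ are positive, and (4) gives $\mathbb E_jh_j(\tau)=m_j(1)>0$. Therefore $\psi_j^\dagger\in(0,\nu]$. By (4) and summation by parts,

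$$\mathbb E_j[h_j(\tau)(1-\lambda^\tau)]=\sum_{t\ge1}\big(m_j(t)-m_j(t+1)\big)(1-\lambda^t)=(1-\lambda)\ell_j. \tag{11}$$

Thus $\psi_j^\dagger=(1-\lambda)\ell_j/(1-\lambda\ell_j)$, which rearranges to $\ell_j=L(\psi_j^\dagger)>0$.

By (1) and (5), $J_j=\hat\pi_j[\ell_je_j+(1-\ell_j)\pi]$. Read terms with $\hat\pi_j=0$ as zero, and put $\rho=\sum_j\hat\pi_j\ell_j>0$. Coordinate $i$ of $\sum_jJ_j=\pi$ states that

$$\hat\pi_i\ell_i+(1-\rho)\pi_i=\pi_i .$$

Hence $\hat\pi_i\ell_i=\rho\pi_i>0$ for every $i$, which proves (8). Normalization gives $1/\rho=\sum_j\pi_j/L(\psi_j^\dagger)$. ∎

## Appendix B: Proof of Lemma 3

Write $\ell=\mathbb E\lambda^{\tau-1}$ and $G(t)=\Pr(\tau\ge t)$. Identity (11) gives two expressions:

$$\frac1{\psi^\dagger}=\frac1{(1-\lambda)\ell}-\frac\lambda{1-\lambda}=\frac{\sum_tG(t)\lambda^{t-1}}{\sum_tm(t)\lambda^{t-1}}. \tag{12}$$

Part 4 follows from the second expression by monotone convergence.

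*Part 1.* Since $m$ is nonincreasing, it is a mixture of the uniform laws on $\{1,\dots,k\}$, with weights $a_k=k(m(k)-m(k+1))$. Consequently,

$$\sum_ka_kk=2\mathbb E\tau-1,\qquad (1-\lambda)\ell=\sum_ka_k\frac{1-\lambda^k}k .$$

Jensen's inequality in (12) yields

$$\frac1{\psi^\dagger}\le\sum_ka_k\left(k+\frac{k\lambda^k}{1-\lambda^k}-\frac\lambda{1-\lambda}\right).$$

It remains to bound the last two terms in the bracket by $\gamma$. For $0\le s<1$, the quantity $ks^k/(1-s^k)$ is nonincreasing in $k$. This settles the case $\lambda\ge0$.

Now let $\lambda=-s<0$. For odd $k$, the two terms sum to at most $s/(1+s)\le\gamma$. For even $k$, they sum to at most

$$\frac{2s^2}{1-s^2}+\frac s{1+s}=\frac s{1-s}=\gamma .$$

*Part 2.* For $\lambda\le0$ we have $1-\lambda^t\le1+|\lambda|$ and $\mathbb E[1-\lambda^\tau]=1-\lambda\ell\ge1$. Convexity of $c$ gives

$$c(\psi^\dagger)\le\frac{\mathbb E[c(h(\tau))(1-\lambda^\tau)]}{\mathbb E[1-\lambda^\tau]}\le(1+|\lambda|)\,\mathbb Ec(h(\tau)).$$

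*Part 3.* Put

$$r=\frac{\mathbb E\min\{h(\tau),\mu\}}\mu\in(0,1],\qquad x=\frac{\mathbb E(h(\tau)-\mu)^+}\mu\ge0 .$$

Then $\mathbb Ec(h(\tau))=\kappa\mu(r+Kx)$. Summing (4) from $t$ onward gives

$$m(t)=\mathbb E[h(\tau)\mathbf 1\{\tau\ge t\}]\le\mu\big(x+\min\{G(t),r\}\big).$$

Let $\phi(u)=u/(x+\min\{u,r\})$, which is nondecreasing on $(0,1]$. On the support of $m$, the last inequality reads $\mu G(t)\ge m(t)\phi(G(t))$.

Both $\phi(G(t))$ and $\lambda^{t-1}$ are nonincreasing in $t$. By (12) and Chebyshev's association inequality,

$$\frac\mu{\psi^\dagger}\ge\frac{\mathbb E[\phi(G(\tau))\lambda^{\tau-1}]}{\mathbb E\lambda^{\tau-1}}\ge\mathbb E\phi(G(\tau))=\sum_t\big(G(t)-G(t+1)\big)\phi(G(t))\ge\Phi(r,x).$$

The last step holds because the sum is an upper Riemann sum for $\int_0^1\phi$. Therefore

$$c(\psi^\dagger)=\kappa\mu f(\psi^\dagger/\mu)\le\kappa\mu f(1/\Phi(r,x))\le\beta(K)\,\kappa\mu(r+Kx).\qquad∎$$

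## Appendix C: Proof of Lemma 4

Write $z=1/\Phi(r,x)$, so that $f(z)=\max\{z,\ Kz-K+1\}$. Let $U$ have density $2u$ on $[0,1]$. Then

$$\Phi=\tfrac12\,\mathbb E\frac1{x+\min\{U,r\}},\qquad \mathbb E\min\{U,r\}=r-\frac{r^3}3 .$$

Jensen's inequality gives

$$z\le2x+2r-\tfrac23r^3. \tag{13}$$

Expanding in $1/x$ shows that the difference between the two sides is $O(1/x)$ as $x\to\infty$. The ratio in (9) therefore tends to $2$ as $x\to\infty$. It is always at most $2K$, because $f(z)\le Kz\le2K(r+x)$.

*The threshold.* By (13), $z\le2(r+Kx)$ always. For the other branch of $f$,

$$Kz-K+1-2(r+Kx)\le g(r):=(K-1)(2r-1)-\tfrac23Kr^3,$$

and the left side tends to $g(r)$ as $x\to\infty$. Hence $\beta(K)=2$ if and only if $g\le0$ on $(0,1]$.

This holds for $K=1$. For $K>1$, the maximum of $g$ is attained at $r_K=\sqrt{(K-1)/K}$ and equals $(K-1)(4r_K/3-1)$. It is nonpositive exactly when $r_K\le3/4$, that is, when $K\le16/7$.

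*Asymptotic lower bound.* Put $\Lambda=\ln K$. Since $\Phi(1,x)=1-x\ln(1+1/x)$, we have $1/\Phi(1,x)\ge1+x\ln(1/x)$. Taking $r=1$ and $x=\Lambda/K$ gives

$$\beta(K)\ge\frac{1+\Lambda(\Lambda-\ln\Lambda)}{1+\Lambda}=\Lambda-\ln\Lambda-1+o(1).$$

*Asymptotic upper bound.* Fix $0<\varepsilon<1/2$. The function $\Phi$ is nonincreasing in $r$, and $\Phi(r,0)=(1+r^2)/(2r)>1$ for $r<1$. Also, $1/\Phi(1,x)=1+x\ln(1/x)+o(x)$ as $x\downarrow0$. We can therefore choose $x_\varepsilon\in(0,1)$, independent of $K$, such that for $0\le x\le x_\varepsilon$,

$$\Phi(1-\varepsilon,x)\ge1,\qquad 1/\Phi(1,x)\le1+x\big(\ln(1/x)+\varepsilon\big),$$

with $0\ln(1/0)=0$. There are three cases.

- If $x>x_\varepsilon$, the ratio in (9) is at most $2K(r+x)/(Kx)\le2+2/x_\varepsilon$.
- If $x\le x_\varepsilon$ and $r\le1-\varepsilon$, then $z\le1$, and the ratio is at most $2$.
- If $x\le x_\varepsilon$ and $r>1-\varepsilon$, put $y=Kx$ and $b=\Lambda-\ln\Lambda-1+3\varepsilon$. The inequality $y(s-\ln y)\le e^{s-1}$, with $s=\Lambda+\varepsilon-b$, gives
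$$f(z)\le1+y(\Lambda+\varepsilon-\ln y)\le by+1+\Lambda e^{-2\varepsilon}.$$
Since $e^{-2\varepsilon}<1-\varepsilon$, this is at most $b(y+1-\varepsilon)\le b(r+Kx)$ for all large $K$.

Thus $\beta(K)\le\Lambda-\ln\Lambda-1+3\varepsilon$ for all large $K$. ∎

## Appendix D: Proof of Theorem 6

*Part 1.* Take $\pi=(1/2,1/2)$, $\lambda=0$, $\mu=1/4$, $\nu=1/2$, $c_{\rm SR}=1$ and $c_0=c_{\rm SP}=1+K$. Let $\delta_{0,1}=1$, and let all other entries of $\delta$ be zero. With $u_j=1/\psi_j^\dagger$, (8) gives

$$\hat\pi_j=\frac{u_j}{u_0+u_1},\qquad J_1(0)=\frac{u_1-1}{2(u_0+u_1)}. \tag{14}$$

Fix an integer $M\ge3$. Consider the policy that idles for $M-2$ slots after receiving a $0$, and otherwise always uses SP. Since $\lambda=0$, we have $u_j=1/m_j(1)$, the mean time between deliveries while holding $j$. So $(u_0,u_1)=(M,2)$, and the CAE equals $d_0:=1/(2(M+2))$.

The time $T$ between deliveries has variance $2$ for both held values. Using $\mathbb E_j\tau=\mathbb E[T(T+1)]/(2\mathbb ET)$ for each value, we obtain

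$$\mathrm{OPT}(c_0,d_0)\le\frac{M^2+M+10}{2(M+2)}=\frac M2+O(1).$$

Every ESRP has $u_1\ge2$. If it meets the CAE constraint, (14) gives $u_0+u_1\ge(M+2)(u_1-1)$. Its AoI then satisfies

$$\frac{u_0^2+u_1^2}{u_0+u_1}\ge u_0-u_1\ge M(u_1-1)-2\ge M-2 .$$

For large $M$, this exceeds $\alpha\,\mathrm{OPT}(c_0,d_0)$. An SRP has $u_0=u_1\ge2$, so its CAE is at least $1/8>d_0$.

*Part 2.* By continuity in (9), choose $r\in(0,1]$ and $x>0$ with $f(1/\Phi(r,x))>b(r+Kx)$. Put

$$a=\frac{1-r}{r+x},\qquad s=\ln\Big(1+\frac rx\Big).$$

Take $\nu=1$, $c_{\rm SR}=\mu$ and $c_{\rm SP}=\mu+K(1-\mu)$. The premium is $K$, and $\kappa=1$.

After each delivery, let the policy idle for $\lfloor a/\mu\rfloor$ slots, try SR at most $\lfloor s/\mu\rfloor$ times, and then use SP. Let $T$ be the time between deliveries. As $\mu\downarrow0$, the uniformly bounded variable $\mu T$ converges in law to $a+\min\{Z,s\}$, where $Z$ is exponential with mean one. Since $e^{-s}=x/(r+x)$,

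$$\mu\,\mathbb ET\to a+1-e^{-s}=\frac1{r+x},$$

$$\tfrac12\mu^2\,\mathbb ET^2\to\frac{a^2}2+a(1-e^{-s})+1-(1+s)e^{-s}=\frac{\Phi(r,x)}{r+x}.$$

The expected cost per cycle tends to $1-e^{-s}+Ke^{-s}=(r+Kx)/(r+x)$. The renewal-reward theorem now gives

$$\mu\,\mathbb E\tau\to\Phi(r,x),\qquad \bar C/\mu\to r+Kx. \tag{15}$$

Since $c(h)=\mu f(h/\mu)$, we can fix $\mu$ so small that $T$ is not identically one and

$$c(1/\mathbb E\tau)>b\,\bar C. \tag{16}$$

The policy ignores the delivered values, so $m_0=m_1$, and this law does not depend on the source. Write $\psi^\dagger$ for the common value in (7). By Lemma 3(4), there is $\lambda\in(0,1)$ with $c(\psi^\dagger)>b\bar C$. Take the symmetric source with this $\lambda$.

By (8), the error probability in any profile is $(1-\rho)/2$. Set $c_0=\bar C$ and $d_0=(1-L(\psi^\dagger))/2>0$. The policy just described is then feasible and has finite AoI.

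Consider any ESRP with $\bar\Delta\le d_0$, and let $\bar\psi=\sum_j\hat\pi_j\psi_j$ for that ESRP. The function $L$ is increasing and concave, so

$$L(\psi^\dagger)\le\sum_j\hat\pi_jL(\psi_j)\le L(\bar\psi).$$

Hence $\bar\psi\ge\psi^\dagger$. By convexity, the ESRP costs at least $c(\bar\psi)\ge c(\psi^\dagger)>bc_0$. ∎

## Appendix E: Proof of Theorem 8

Define the probability row vectors

$$R_j(\psi)=\psi\sum_{t\ge0}(1-\psi)^te_jP^t .$$

By Lemma 1, every profile of an ESRP has $J_j=\hat\pi_jR_j(\psi_j)$. We construct column vectors $y_j$ with $R_j(\psi)y_j\ge0$ for all $\psi\in(0,\nu]$, and then turn them into a cost matrix.

*Step 1: A state with a large cyclic space.* The space $V_j=\operatorname{span}\{e_jP^t:t\ge0\}$ contains $e_j$ and the limit $\pi$. Suppose every $V_j$ has dimension two. Then $e_jP=\lambda_je_j+(1-\lambda_j)\pi$ for some numbers $\lambda_j$.

The equation $\pi P=\pi$ gives $\lambda_i=\sum_j\pi_j\lambda_j$ for every $i$, so these numbers have a common value $\lambda$. Ergodicity gives $|\lambda|<1$, and the source satisfies (1). This is a contradiction. Therefore $D=\dim V_k\ge3$ for some state $k$.

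*Step 2: The vector for state $k$.* Let $\chi$ be the monic polynomial of degree $D$ with $e_k\chi(P)=0$. Its roots are eigenvalues of $P$, so $q(z)=z^D\chi(1/z)$ is positive on $[0,1)$.

For a column vector $y$, put $s_t=e_kP^ty$. The recurrence defined by $\chi$ gives

$$\sum_{t\ge0}s_tz^t=\frac{N_y(z)}{q(z)},\qquad \deg N_y<D .$$

The values $s_0,\dots,s_{D-1}$ can be prescribed freely by the choice of $y$. They determine the coefficients of $N_y$ through a triangular system with unit diagonal. Since $D\ge3$, we may choose $y$ with $N_y(z)=(z-z_0)^2$, where $z_0=1-\nu/2$.

Then $R_k(\psi)y\ge0$ for every $\psi\in(0,\nu]$, and $\sum_ts_tz_0^t=0$. Some $s_{t_0}$ is nonzero. Define a probability law by

$$m^*(t)\propto z_0^{t-1}+\varepsilon\,\mathbf 1\{t=t_0+1\},\qquad t\ge1,$$

where $\varepsilon s_{t_0}<0$. For small $|\varepsilon|$, all the numbers $h^*(t)=1-m^*(t+1)/m^*(t)$ lie in $(0,\nu)$, and

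$$\sum_{t\ge1}m^*(t)\,e_kP^{t-1}y<0. \tag{17}$$

Set $y_k=\eta y$, with $\eta>0$ chosen below.

*Step 3: The other vectors.* Fix $j\ne k$, and let $H_j$ be the hitting time of $j$. For $i\ne j$, the strong Markov property gives

$$R_i(\psi)(j)=\mathbb E\big[(1-\psi)^{H_j}\mid X(0)=i\big]\,R_j(\psi)(j)<R_j(\psi)(j).$$

Since $\sum_i\pi_iR_i(\psi)=\pi$, it follows that $R_j(\psi)(j)>\pi_j$. Also $R_j(\psi)(j)\to\pi_j$ as $\psi\downarrow0$. The function $R_j(\psi)(j)$ therefore attains its maximum $\sigma_j$ over $(0,\nu]$ at some point $\psi_j^*$. Irreducibility and $\nu<1$ give $0<\sigma_j<1$.

Put $y_j=\sigma_j\mathbf 1-e_j^{\mathsf T}$. Then $R_j(\psi)y_j\ge0$ on $(0,\nu]$, with equality at $\psi_j^*$.

*Step 4: The cost matrix.* Define $\delta_{i,j}=y_j(i)-y_i(i)$. The diagonal is zero. For $i\ne j$,

$$\delta_{i,j}=\begin{cases}\sigma_j+1-\sigma_i,& i,j\ne k,\\ \eta y(i)+1-\sigma_i,& j=k,\\ \sigma_j-\eta y(k),& i=k.\end{cases}$$

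Choose $\eta$ so small that all these entries are positive. Since $\sum_jJ_j=\pi$, every profile satisfies

$$\sum_{i,j}\delta_{i,j}J_j(i)=v+\sum_jJ_jy_j,\qquad v=-\sum_i\pi_iy_i(i).$$

Every ESRP therefore has $\bar\Delta\ge v$.

Now use success probability $h^*(\tau)$ while holding $k$, and $\psi_j^*$ while holding $j\ne k$. These probabilities are below one and bounded away from zero. The chain $(\hat X(n-1),\tau(n))$ is thus irreducible and positive recurrent, with geometric tails in $\tau$. The policy has finite AoI and a unique profile, in which $\hat\pi_k>0$ and $m_k=m^*$.

In this profile, $J_jy_j=0$ for $j\ne k$, and $J_ky_k<0$ by (17). Hence $0\le\bar\Delta<v$. Choosing $d_0\in(\bar\Delta,v)$ and $c_0=\max\{c_{\rm SR},c_{\rm SP}\}$ completes the proof. ∎
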